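\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hI}{\widehat{I}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{reapprox}{Lemma 1 (restated)}
\newtheorem*{reestim}{Lemma 2 (restated)}
\newtheorem*{retheo}{Theorem 1 (restated)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Consistency of Mutual Information Neural Estimation\\ from Step Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the Mutual Information Neural Estimator (MINE) of Belghazi et al.\ is strongly consistent. Both the approximation error and the sampling error are controlled by step functions on a grid. No universal approximation theorem, uniform law of large numbers or variational formula is quoted, and the only probabilistic input is the strong law for coin tosses. The proof needs no densities and treats the product of the empirical marginals directly.
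\end{abstract}

\section{Introduction}

The mutual information of two random vectors $X$ and $Z$ records how far their joint law is from the product of their marginals,
\begin{equation}
I(X;Z)=D_{KL}(\PP_{XZ}\,\|\,\PP_X\otimes\PP_Z).
\end{equation}
\citet{belghazi} estimate it by maximizing an empirical version of the objective of \citet{dv} over the weights of a neural network. Their main guarantee, Theorem~2 of that paper, is strong consistency: for any tolerance, some network gives an estimate that almost surely ends up within that tolerance of $I(X;Z)$.

Their proof quotes a universal approximation theorem \citep{hornik} and a uniform law of large numbers \citep{geer}, and uses a case analysis with tail estimates to handle an unbounded density ratio. Later analyses reach R\'enyi divergences and unbounded supports \citep{birrell}, dependent data \citep{tsur}, and convergence rates \citep{sreekumar}. They too rest on approximation theorems for networks.

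Consistency needs much less. By dominated convergence, the networks only have to converge boundedly and pointwise, and a one-line formula achieves this for the indicator of a box. Boxes also suit the sampling problem, since the product of the empirical marginals gives each box a product of two frequencies. We use these two observations as follows:
\begin{itemize}
\item We prove the approximation half with an explicit network and one application of Fatou's lemma.
\item We prove the estimation half by rounding the whole network family to finitely many step functions.
\item We obtain the theorem for every distribution on a compact domain, together with its analogue when the mutual information is infinite.
\end{itemize}
The ingredients are classical and are credited in Section~\ref{sec:compare}. Our contribution is the shorter route through them.

\section{Background}

\subsection{Mutual information}

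Let $\Omega=\cX\times\cZ\subset\RR^d$ be compact. Write $\PP=\PP_{XZ}$ for an arbitrary Borel probability measure on $\Omega$, and $\QQ=\PP_X\otimes\PP_Z$. Let $p$ and $q=1-p$ be their densities with respect to $\PP+\QQ$, and put $r=p/q\in[0,\infty]$. Directly from this definition,
\begin{equation}\label{eq:ratio}
\EE_\QQ[r]\le 1,\qquad \EE_\PP[f/r]\le\EE_\QQ[f]\quad\text{for bounded Borel } f\ge0 .
\end{equation}
The mutual information is $I=\EE_\PP[\log r]$. The integral is defined because the negative part of $\log r$ is at most $1/r$. It equals $+\infty$, as it should, when $\PP\not\ll\QQ$.

\subsection{The Donsker--Varadhan objective}

For a bounded Borel function $T$ on $\Omega$, let
\begin{equation}\label{eq:J}
J(T)=\EE_\PP[T]-\log\EE_\QQ[e^T].
\end{equation}
We will use the inequality
\begin{equation}\label{eq:order}
|J(T)-J(S)|\le c\qquad\text{whenever } S\le T\le S+c .
\end{equation}
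It holds because, on passing from $S$ to $T$, both $\EE_\PP[\,\cdot\,]$ and $\log\EE_\QQ[\exp(\cdot)]$ increase by an amount in $[0,c]$. The same is true for any two probability measures in place of $\PP$ and $\QQ$.

\subsection{Step functions}

A \emph{grid} is the partition of $\Omega$ by the half-open dyadic cubes of one given side length. Its nonempty pieces are called \emph{cells}. Each grid has finitely many cells, and each cell has the form $A\times B$ with $A\subset\cX$ and $B\subset\cZ$. A \emph{step function} is a real function that is constant on each cell of some grid.

Since the cells generate the Borel sets, step functions are dense in $L^1(\PP+\QQ)$.\footnote{Step functions form a vector space that contains $1$ and is closed under maxima, hence so does their $L^1$ closure. Indicators of increasing sets converge in $L^1$. The sets whose indicators lie in the closure therefore form a $\sigma$-algebra containing the cells, and the closure contains all simple functions.}

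\section{Consistency of the Neural Estimator}

This section recalls the estimator and states the results. The Appendix contains the full proofs.

\subsection{Method}

A \emph{statistics network} is a family $\{T_\theta\}_{\theta\in\Theta}$ of real functions on $\Omega$, given by a feedforward architecture with continuous activations and a nonempty bounded set $\Theta$ of parameters. The map $(\theta,\omega)\mapsto T_\theta(\omega)$ is continuous on the compact set $\overline\Theta\times\Omega$, so it is bounded and uniformly continuous.

Given an i.i.d.\ sequence with law $\PP$, let $\PP_n$ be the empirical measure of its first $n$ terms, and let $\QQ_n$ be the product of the two marginals of $\PP_n$. Define $J_n$ by Eqn.~\ref{eq:J} with $\PP_n,\QQ_n$ in place of $\PP,\QQ$.

\begin{definition}[\citealp{belghazi}]
The estimator MINE and its population value are
\[
\hI_{\Theta,n}=\sup_{\theta\in\Theta}J_n(T_\theta),\qquad I_\Theta=\sup_{\theta\in\Theta}J(T_\theta).
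\]
\end{definition}

One sequence of networks will serve for all distributions. Fix a continuous activation $s$ with $s(-\infty)=0$ and $s(+\infty)=1$; such a function is bounded. Let $\Theta_m$ describe the network with two hidden layers of $m$ units each, an affine output, and all weights and biases free in $[-m,m]$. These families of functions increase with $m$, and their union $\cN$ is a vector space.

The usual unbounded activations are covered too. If $\sigma$ is ReLU, ELU or softplus, take $s(t)=\sigma(t+1)-\sigma(t)$ and replace each $s$-unit by two $\sigma$-units. Leaky ReLU works in the same way after an affine rescaling.

\subsection{Theoretical properties}

\begin{definition}[Strong consistency]\label{def:cons}
MINE is strongly consistent if each $\epsilon>0$ admits a statistics network for which, almost surely, there is an $N$ with
\[
|I-\hI_{\Theta,n}|\le\epsilon\qquad\text{for all } n\ge N .
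\]
\end{definition}

This is the definition of \citet{belghazi}, with the dependence of $N$ on the sample made explicit. That dependence cannot be removed (Appendix~\ref{app:N}). The definition also presupposes $I<\infty$, since the estimate is always finite.

We keep their division of the error into two parts.

\begin{lemma}[approximation]\label{lem:approx}
$I_{\Theta_m}$ increases to $I$ as $m\to\infty$.
\end{lemma}

\begin{lemma}[estimation]\label{lem:estim}
Almost surely, $\hI_{\Theta,n}\to I_\Theta$ for all statistics networks simultaneously.
\end{lemma}

Together they give the result.

\begin{theo}\label{thm:main}
Almost surely, $\lim_{m\to\infty}\lim_{n\to\infty}\hI_{\Theta_m,n}=I$. If $I<\infty$, then MINE is strongly consistent, and for a given $\epsilon$ every $\Theta_m$ with $m$ large enough can be used.
\end{theo}

This contains Theorem~2 of \citet{belghazi}, who assume in addition that $\PP$ has a Lebesgue density. Their sample complexity bound is a separate statement, which we neither use nor reprove. See \citet{mcallester} for the limits on bounds of that kind.

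\section{Comparisons}\label{sec:compare}

The shortest alternative we know goes through continuous functions. One quotes the Donsker--Varadhan formula with bounded continuous test functions \citep[Lemma~1.4.3]{dupuis}, then universal approximation in the uniform norm, then a uniform law of large numbers. \citet{birrell} develop a scheme of this kind for R\'enyi divergences, with Lipschitz test functions and i.i.d.\ samples from each measure. It is brief only because the three quoted theorems do the work.

The proof here never approximates by a general continuous function, and never asks networks to converge uniformly. This removes the need for Lusin's theorem, and for the Stone--Weierstrass or Hahn--Banach argument behind universal approximation. It also avoids applying a law of large numbers to the $n^2$ atoms of $\QQ_n$, which are not independent. Table~\ref{tab:compare} shows what replaces each step.

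\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Task & \citet{belghazi} & Continuous functions & This paper\\
\midrule
Unbounded $\log r$ & two cases, tail estimates & quoted variational formula & Eqn.~\ref{eq:fatou}\\
Finding a network & universal approximation & universal approximation & Eqn.~\ref{eq:box}\\
Uniformity in $\theta$ & uniform law & uniform law & Eqn.~\ref{eq:round}\\
Dependence in $\QQ_n$ & not discussed & needs a further argument & Eqn.~\ref{eq:freq}\\
\bottomrule
\end{tabular}
\caption{How three proofs of consistency handle each task.}
\label{tab:compare}
\end{table}

\paragraph{Related works}
Computing information from finite partitions goes back to Gelfand, Yaglom, Perez and \citet{dobrushin}. \citet{polyanskiy} present this theory and its link to the Donsker--Varadhan formula over simple functions, and Eqn.~\ref{eq:fatou} is a direct proof of the version we need. \citet{darbellay} base an estimator of mutual information on rectangular cells. Detecting a box with one layer for its faces and a second for their conjunction is an old construction \citep{lippmann,blum,chui}. The rounding step is an instance of the standard bracketing argument \citep{geer}, and uniform convergence over equicontinuous families was studied by \citet{rao}.

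\section{Extensions}

The following variants come with little extra work. None is used in the proof of Theorem~\ref{thm:main}.

\paragraph{Other samples from the marginals}
Lemma~\ref{lem:estim} uses the data only through the convergence of $\PP_n(C)$ and $\QQ_n(C)$ on each cell $C$. It therefore holds when $\QQ_n$ is replaced by the empirical measure of i.i.d.\ draws from $\QQ$.

It also holds for the empirical measure $\QQ_n'$ obtained by shuffling the $Z$ coordinates uniformly at random. Given the data, $n\QQ_n'(C)$ is hypergeometric with mean $n\QQ_n(C)$. Hence $\Pr(|\QQ_n'(C)-\QQ_n(C)|\ge t)\le 2e^{-2nt^2}$ for $t>0$ \citep{hoeffding}, and the Borel--Cantelli lemma gives $\QQ_n'(C)\to\QQ(C)$ almost surely.

\paragraph{Other architectures}
The functions in $\cN$ are continuous, and $J$ is continuous in the uniform norm and bounded above by $I$. Both lemmas, and hence the theorem, therefore hold for any increasing sequence of statistics networks whose union is uniformly dense in $C(\Omega)$. For example, networks with one hidden layer and a continuous nonpolynomial activation are dense \citep{leshno}.

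\paragraph{Unbounded data}
For an arbitrary law on $\RR^d$, add a fixed input layer that applies $\tanh$ to each coordinate. This preserves $I$ and moves the data into $[-1,1]^d$, where Theorem~\ref{thm:main} applies.

\section{Conclusion}

Strong consistency of MINE follows from three properties of step functions. They are bounded pointwise limits of networks, they bring the objective arbitrarily close to the mutual information, and finitely many of them approximate an entire statistics network.

\appendix
\section{Appendix}

\subsection{Proofs}

\begin{reapprox}
$I_{\Theta_m}$ increases to $I$ as $m\to\infty$.
\end{reapprox}

\begin{proof}
The sequence increases to $L=\sup_{T\in\cN}J(T)$. To show $L\le I$ we may assume $I<\infty$. For any bounded Borel $T$, Jensen's inequality and Eqn.~\ref{eq:ratio} give
\[
\EE_\PP[T]-I=\EE_\PP[\log(e^T/r)]\le\log\EE_\QQ[e^T],
\]
that is, $J(T)\le I$.

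Next we show that $J(S)\le L$ for every step function $S$. As $k\to\infty$, the function $s_k(t)=s(kt+\sqrt k)$ tends to $\one_{t\ge0}$ at every $t$. So for a cell $C=\Omega\cap\prod_i[a_i,b_i)$ and every $\omega\in\Omega$,
\begin{equation}\label{eq:box}
s\Big(k\Big[\sum_{i=1}^d\big(s_k(\omega_i-a_i)-s_k(\omega_i-b_i)\big)-d+\tfrac12\Big]\Big)\longrightarrow\one_C(\omega),
\end{equation}
because the sum tends to $d$ on $C$ and to at most $d-1$ elsewhere. The left side belongs to $\cN$ and is bounded by $\sup|s|$. By linearity, $S$ is the pointwise limit of a uniformly bounded sequence in $\cN$, and dominated convergence gives $J(S)\le L$.

Finally, choose step functions $g_k\ge0$ within $2^{-k}$ of $\min(r,k)$ in $L^1(\PP+\QQ)$. The errors are summable, so $g_k\to r$ in $[0,\infty]$, $\PP$-almost everywhere. Also $\EE_\QQ[g_k]\le1+2^{-k}$ by Eqn.~\ref{eq:ratio}. For $\delta>0$, the functions $\log(g_k+\delta)$ are step functions bounded below by $\log\delta$. Fatou's lemma therefore yields
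\begin{equation}\label{eq:fatou}
L\ \ge\ \liminf_{k\to\infty}J\big(\log(g_k+\delta)\big)\ \ge\ \EE_\PP[\log(r+\delta)]-\log(1+\delta)\ \ge\ I-\log(1+\delta).
\end{equation}
Letting $\delta\to0$ gives $L\ge I$.
\end{proof}

\begin{reestim}
Almost surely, $\hI_{\Theta,n}\to I_\Theta$ for all statistics networks simultaneously.
\end{reestim}

\begin{proof}
There are countably many cells. By the strong law for indicator variables, almost surely every cell $C=A\times B$ satisfies
\begin{equation}\label{eq:freq}
\PP_n(C)\to\PP(C),\qquad \QQ_n(C)=\PP_n(A\times\cZ)\,\PP_n(\cX\times B)\to\QQ(C).
\end{equation}
On this event $J_n(S)\to J(S)$ for every step function $S$, since $S$ and $e^S$ are finite linear combinations of indicators of cells.

Fix a statistics network and $\eta>0$. By uniform continuity, there is a grid such that every $T_\theta$ varies by at most $\eta$ on each cell. Define $S_\theta$ on each cell $C$ of this grid by rounding $\inf_C T_\theta$ down to a multiple of $\eta$. Then $S_\theta\le T_\theta\le S_\theta+2\eta$. The $T_\theta$ are uniformly bounded and the grid is finite, so the set $\cS=\{S_\theta:\theta\in\Theta\}$ is finite. Applying Eqn.~\ref{eq:order} to $J$ and to $J_n$, we get
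\begin{equation}\label{eq:round}
|\hI_{\Theta,n}-I_\Theta|\le\sup_{\theta\in\Theta}|J_n(T_\theta)-J(T_\theta)|\le4\eta+\max_{S\in\cS}|J_n(S)-J(S)|.
\end{equation}
The maximum tends to $0$, and $\eta$ was arbitrary.
\end{proof}

\begin{retheo}
Almost surely, $\lim_{m\to\infty}\lim_{n\to\infty}\hI_{\Theta_m,n}=I$. If $I<\infty$, then MINE is strongly consistent, and for a given $\epsilon$ every $\Theta_m$ with $m$ large enough can be used.
\end{retheo}

\begin{proof}
Lemma~\ref{lem:estim} gives the inner limit and Lemma~\ref{lem:approx} the outer one. If $I<\infty$, then $|I-I_{\Theta_m}|<\epsilon$ for all large $m$. For such $m$, Lemma~\ref{lem:estim} shows that almost surely $|I-\hI_{\Theta_m,n}|<\epsilon$ for all large $n$.
\end{proof}

\subsection{Why the threshold depends on the sample}\label{app:N}

This remark concerns only the reading of Definition~\ref{def:cons}. Suppose $0<\epsilon<I$, and fix any statistics network and any $0<\eta<I-\epsilon$. Take the grid from the proof of Lemma~\ref{lem:estim} and one of its cells $C$ with $\PP(C)>0$. With probability $\PP(C)^n>0$, the first $n$ samples all lie in $C$. Then $\PP_n$ and $\QQ_n$ are both concentrated on $C$, where each $T_\theta$ varies by at most $\eta$, so $\hI_{\Theta,n}\le\eta<I-\epsilon$. Thus the error exceeds $\epsilon$ with positive probability for every $n$, and no deterministic $N$ can work with probability one.

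\end{document}
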